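# ReHO-FL: Hybrid-Order Federated Learning without a Dimension Penalty or a Representation Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid-order federated learning lets devices that cannot afford backpropagation train through forward passes. Existing guarantees pay for this in one of two ways: a variance proportional to the number of parameters trained without backpropagation, or a bias from favoring the capable devices. We remove both whenever the data of the capable devices can be reweighted to represent the population. The weights may be unknown and need no parametric form. Our method, ReHO-FL, learns them from the scalars that forward-only devices already upload.

We also prove matching lower bounds. For algorithms that retain only a minibatch of the capable devices' samples, the dimension-free cost of an $\epsilon$-stationary point is $\Theta(\epsilon^{-5})$ queries. The work can be shifted between the two kinds of device, with the product of their query counts fixed at $\Theta(\epsilon^{-10})$. If the heterogeneity is a visible label skew, $O(\epsilon^{-4})$ queries suffice, as for first-order SGD.

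## 1 Introduction

Devices in a federation differ widely in memory. Some can run first-order (FO) optimization through the whole model. Others must train most parameters by zeroth-order (ZO) optimization, which measures one directional derivative at a time. With $d$ parameters, ZO access raises the cost of reaching $\|\nabla f\|\le\epsilon$ from $\epsilon^{-4}$ to $d\epsilon^{-4}$ (Ghadimi & Lan, 2013). Without other information, this increase is necessary (Xia & Yuan, 2026).

HO-FL (Chen et al., 2026b) trains one model on both kinds of device. Its convergence bound has two terms. The first grows with the sampling-weighted ZO dimension $\sum_i p_i d_i^{\mathrm{ZO}}$. The second is an error floor that appears when the sampling probabilities $p_i$ favor the capable clients. In that bound, the data of a weak device is either charged for its dimension or underrepresented.

This raises the question we study: *Can forward-only devices be fully represented in training at a cost independent of the model dimension, and what is the least such cost?*

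A client's scalar is normally used to estimate its gradient, which has $d$ coordinates and changes at every step. We use it to estimate something that does not change: the weights that make the capable clients' samples stand in for everyone's. Whenever the current weights give a wrong gradient, one random directional derivative improves them, in expectation, by an amount independent of $d$. They can therefore be wrong only a bounded number of times over the whole run.

Our contributions are the following.

- **Dimension-Free Training without Bias.** If suitable weights with second moment at most $R^2$ exist, ReHO-FL reaches any accuracy at a cost that does not involve the weak clients' ZO dimensions (Theorem 4.1). Those clients need only $O(\epsilon^{-4})$ forward queries.
- **The Optimal Trade-off.** We determine how many queries the capable clients must make for a given budget of forward queries (Theorem 5.1). The least total is $\Theta(L\Delta R^2\sigma^3/\epsilon^5)$, where $L$, $\Delta$ and $\sigma$ are the smoothness, initial gap and gradient noise. This is tight in every parameter, with no logarithmic factor.
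- **The First-Order Rate under Label Skew.** When the weights depend only on a visible label, the total cost is $O(\epsilon^{-4})$ (Proposition 5.3).

## 2 Related Work

**Zeroth-order and hybrid-order training.** Duchi et al. (2015) prove that the dimension factor is necessary for convex ZO problems. Zhang et al. (2026) and Xia & Yuan (2026) do so for non-convex ones. Hybrid methods confine this factor to the bottom of the network (Kou et al., 2026; Chen et al., 2026a,b). Our bound involves only the parameters that the *most* capable clients cannot differentiate. In return, we assume that a reweighting exists, and we assume bounded noise in place of bounded variance.

**Zeroth-order methods with auxiliary gradients.** Searching in the span of surrogate gradients is due to Maheswaranathan et al. (2019), and our pilot subspace uses this idea. Gong & Li (2025) obtain dimension-independent rates with public gradients, but with an error floor set by the gap between public and private gradients. Ryabchenko et al. (2026) adapt to the quality of given directional hints. Chayti et al. (2026) track the unknown part of the gradient, at dimension-dependent rates. Here the auxiliary gradients are themselves corrected during training.

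**Learning weights on samples.** Ren et al. (2018) reweight examples using validation gradients. Private multiplicative weights (Hardt & Rothblum, 2010; Ullman, 2015) maintains a surrogate distribution and bounds its mistakes by a potential. Its dimension-free vector version (Ghazi et al., 2024) is the closest precedent for our upper bound. These works access the full target gradient. We have only scalar projections of it, and only samples from the surrogate. Our update is a Gaussian Kaczmarz-type step (Gower & Richtárik, 2015) in a function space, stored as a sum of random features as in Dai et al. (2014).

**Lower bounds for stationarity.** Our hard instance uses the chain principle of Carmon et al. (2020), with noise at the active link as in Arjevani et al. (2023). Charging an estimation cost to each link also appears in Zhang et al. (2026) and Xia & Yuan (2026). The new element is a second distribution, with full gradient access, whose samples are of little use until a hidden label has been inferred.

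## 3 ReHO-FL: Reweighted Hybrid-Order Federated Optimization

**Problem formulation.** Let $P$ be the data distribution of the whole client population. Starting from $w=0$, we seek a stationary point of
$$f(w)=\mathbb E_{\xi\sim P}\,\ell(w;\xi),\qquad w\in\mathbb R^d .$$
The most capable clients are called *helpers*, and $Q$ is their data distribution. They can backpropagate through all but $d_0$ coordinates, and $\Pi_1$ denotes the projector onto the coordinates they can reach. There are two kinds of query.

- A *population query* chooses $w$, a direction $u$ and a sample drawn from $P$. It returns $\ell(w;\xi)$ and $\langle u,\nabla\ell(w;\xi)\rangle$.
- A *helper query* chooses $w$ and a sample drawn from $Q$. It returns $\ell(w;\xi)$ and $\Pi_1\nabla\ell(w;\xi)$.

Samples are independent and are accessed only through queries. We write $N_P$ and $N_Q$ for the two query counts. A forward pass on a helper is charged as a full helper query. Directional derivatives can be computed in forward mode or by finite differences (Appendix A.4).

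**A probe.** The server keeps a model $w$ and a weight function $r(\xi)$. A probe at $(w,r)$ has an integer parameter $q\ge1$ and uses fresh samples throughout.

1. Draw $\xi_0\sim Q$. Set $\bar g=\Pi_1\nabla\ell(w;\xi_0)$ and $g(\xi)=\Pi_1\nabla\ell(w;\xi)-\bar g$.
2. Draw *pilots* $\xi_1,\dots,\xi_{q-1}\sim Q$. Let $\Pi_j$ project onto the part of $\operatorname{range}(\Pi_1)$ orthogonal to $g(\xi_1),\dots,g(\xi_{j-1})$.
3. Draw minibatches $\mathcal B_Q$ from $Q$ and $\mathcal B_P$ from $P$, of sizes $n_Q$ and $n_P$, and define
$$\hat g_Q=\bar g+\frac1{n_Q}\sum_{\xi\in\mathcal B_Q}r(\xi)g(\xi),\qquad \hat g_P=\frac1{n_P}\sum_{\xi\in\mathcal B_P}\nabla\ell(w;\xi).$$

The vector $\hat g_P$ is never formed. Each inner product with it costs $n_P$ population queries.

**A descent step.** The population supplies the gradient in at most $d_0+q-1$ directions, and the reweighted helpers supply the rest:
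$$w^+=w-\hat g/L,\qquad \hat g=\Pi_q\hat g_Q+(I-\Pi_q)\hat g_P. \tag{1}$$

**A calibration step.** Draw $J$ uniformly from $\{1,\dots,q\}$ and independent directions $u_1,\dots,u_J\sim\mathcal N(0,\Pi_J)$. Set
$$v=\gamma\sum_{i=1}^J\langle u_i,\hat g_P-\hat g_Q\rangle\,u_i,\qquad r^+(\xi)=r(\xi)+\langle v,g(\xi)\rangle. \tag{2}$$
Like any ZO estimate, $v$ has a squared norm that grows with $d$. It is never added to the model, however. It acts only through inner products with sample gradients, and their size is governed by the gradient noise.

**Weight replay.** Each calibration stores the triple $(w,v,\langle v,\bar g\rangle)$. Since $\langle v,g(\xi)\rangle=\langle v,\nabla\ell(w;\xi)\rangle-\langle v,\bar g\rangle$, a helper evaluates $r$ on a new sample with one directional derivative per stored triple. No sample is kept after it has been processed.

> **Algorithm 1: ReHO-FL.** Parameters: $q,M,E,n_P,n_Q,\gamma$.
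>
> 1. Initialize $w=0$ and $r\equiv1$.
> 2. For each of $M$ epochs:
>    - Take $E$ descent steps (1), each with a fresh probe.
>    - Choose uniformly one of the $E$ points just probed. Probe it afresh and update $r$ by (2).
> 3. Return a uniformly random one of the $ME$ points from which a descent step was taken.

## 4 Convergence Analysis

### 4.1 Theoretical Assumptions

**Assumption 1 (Objective).** The function $f$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Bounded Noise).** Each $\ell(\cdot;\xi)$ is continuously differentiable, $\nabla f=\mathbb E_P\nabla\ell$, and $\|\nabla\ell(w;\xi)-\nabla\ell(w;\xi')\|\le\sigma$ for all $w,\xi,\xi'$.

**Assumption 3 (Reweighting).** There is a real function $r_\star$, unknown to the algorithm, such that
$$\mathbb E_Qr_\star=1,\qquad \mathbb E_Qr_\star^2\le R^2,\qquad \sup_w\big\|\nabla f(w)-\mathbb E_Q[r_\star(\xi)\nabla\ell(w;\xi)]\big\|\le\zeta .$$

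If $\chi^2(P\|Q)<\infty$, the density ratio gives $\zeta=0$ and $R^2=1+\chi^2(P\|Q)$. Under label skew this is $R^2=\sum_yP(y)^2/Q(y)$. The choice $r_\star\equiv1$ gives $R=1$, and $\zeta$ is then the bias of training on helpers alone. Negative weights are allowed, and clients need not share any examples.

### 4.2 Non-Convex Convergence Rate

Define
$$T=\frac{L\Delta}{\epsilon^2},\qquad b_P=\frac{\sigma^2}{\epsilon^2},\qquad b_Q=\frac{R^2\sigma^2}{\epsilon^2}.$$
For comparison, first-order minibatch SGD takes $O(T)$ steps with batches of size $O(b_P)$.

**Theorem 4.1 (Dimension-Free Convergence).** *Let Assumptions 1–3 hold with $8\zeta^2\le\epsilon^2\le\sigma^2$, and fix an integer $1\le q\le b_Q$. Run Algorithm 1 with*
$$\gamma=\frac1{6\sigma^2},\quad n_P=\lceil8b_P\rceil,\quad n_Q=\lceil128b_Q\rceil,\quad M=\Big\lceil\frac{192\,b_Q}{q+1}\Big\rceil,\quad E=\Big\lceil\frac{16T}{M}\Big\rceil .$$
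*Its output satisfies $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$. With $T'=T+b_Q/q$, it uses $O(T')$ communication rounds and*
$$N_P=O\big(b_Pb_Q+(d_0+q-1)\,T'b_P\big),\qquad N_Q=O\big(T'b_Q^2/q\big).$$
*Only $O(T'b_Q)$ of the helper queries need backpropagation. All implied constants are universal.*

The proof is in Appendix A.

**Interpretation.** The average ZO dimension in the HO-FL bound is replaced by the smallest one, $d_0$. The error floor retains only the heterogeneity that reweighting cannot explain. For $d_0=0$ and $q=1$, the population is contacted $O(b_Q)$ times, and each time it returns one averaged scalar for one random seed. Its whole workload is $O(R^2\sigma^4/\epsilon^4)$, regardless of $d$, $L$ and $\Delta$.

## 5 The Optimal Division of Work

Raising $q$ moves work from the helpers to the population. We now show that the resulting exchange rate is optimal.

**Problem formulation.** Take $d_0=0$ and $\zeta=0$. An algorithm may be randomized and fully adaptive. It has unlimited computation, remembers all answers, and may reuse population samples freely. It may query a helper sample repeatedly, but it holds at most $B$ helper samples at a time and cannot recall a discarded one. Algorithm 1 runs with $B=1$.

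Let $N_Q^\star(N_P)$ be the least number of helper queries with which such an algorithm, given $N_P$ population queries, attains $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$. It must do so for every $(\ell,P,Q)$ satisfying Assumptions 1–3, in every dimension.

**Theorem 5.1 (Hybrid-Order Trade-off).** *There are universal constants $c,C>0$ with the following property. Let $R^2\ge2$, $\min(T,b_P)\ge C$ and $1\le B\le c\,b_Q$, and put $\bar q=N_P/(Tb_P)$.*

*(a) If $N_P\le c\,b_Pb_Q$, then $N_Q^\star=\infty$.*

*(b) If $N_P\ge C\,b_Pb_Q$, then*
$$N_Q^\star\le C\,Tb_Q\Big(1+\frac{b_Q}{\bar q+1}\Big).$$

*(c) For every $N_P$,*
$$N_Q^\star\ge c\,Tb_Q\Big(1+\frac{b_Q}{\bar q+\log(Tb_Q)}\Big).$$
*For $R^2=2$, part (c) holds even on instances with $dP/dQ\le2$.*

The proof is in Appendix B. Part (a) shows that the population workload at $q=1$ is the least possible. Letting $R\to\infty$ in (a) shows that Assumption 3 cannot simply be dropped.

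Parts (b) and (c) match up to constants once $\bar q\ge\log(Tb_Q)$, and up to that logarithm otherwise. For $\max\{Cb_Q/T,\log(Tb_Q)\}\le\bar q\le b_Q$, they give
$$N_P\cdot N_Q^\star=\Theta\!\left(\frac{(L\Delta)^2R^4\sigma^6}{\epsilon^{10}}\right).$$

**Corollary 5.2 (Total Complexity).** *Fix $L,\Delta,\sigma$ and $R^2\ge2$. For all sufficiently small $\epsilon$, and any $1\le B\le c\,b_Q$,*
$$\min_{N_P}\big(N_P+N_Q^\star(N_P)\big)=\Theta\!\left(\frac{L\Delta R^2\sigma^3}{\epsilon^5}\right),$$
*with universal implied constants.*

*Proof.* Let $N^\star=\lceil Tb_Q\sqrt{b_P}\rceil$. For small $\epsilon$, the budget $N_P=N^\star$ satisfies $N_P\ge Cb_Pb_Q$ and $\bar q\asymp b_Q/\sqrt{b_P}\ge\log(Tb_Q)$. Parts (b) and (c) give $N_Q^\star(N^\star)=\Theta(N^\star)$. The claim follows because $N_Q^\star$ is nonincreasing. ∎

Thus the overhead over first-order SGD is $R^2\sigma/\epsilon$, in place of $d$.

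**Visible heterogeneity.** In the hard instance, a helper must spend many queries to learn whether a given sample resembles the population. This cost disappears when a label carries that information, as in the Dirichlet label partitions used to evaluate HO-FL.

**Proposition 5.3 (Label Skew).** *In the setting of Theorem 4.1 with $d_0=0$, suppose that $r_\star$ depends only on a label in $\{1,\dots,K\}$. Suppose that helpers see this label and can sample conditionally on it. Then a variant of Algorithm 1 attains $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$ with $N_P+N_Q=O\big(b_Q(T+b_Q+K)\big)$.*

**Table 1: Dimension-free query counts,** for $d_0=\zeta=0$ and fixed $L,\Delta,\sigma,R,K$.

| Setting | Population queries | Helper queries | Backward passes |
|---|---|---|---|
| $q=1$ | $\epsilon^{-4}$ | $\epsilon^{-6}$ | $\epsilon^{-4}$ |
| $q\asymp\epsilon^{-1}$ | $\epsilon^{-5}$ | $\epsilon^{-5}$ | $\epsilon^{-4}$ |
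| $q\asymp\epsilon^{-2}$ | $\epsilon^{-6}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |
| Visible labels | $\epsilon^{-4}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |

## 6 Conclusion

When the helpers' data can be reweighted to represent the population, hybrid-order training need not choose between a dimension penalty and a representation bias. What remains is a trade-off between the workloads of the two kinds of device, and ReHO-FL attains it.

Our results concern query complexity. We report no experiments, and we do not charge for sending the stored triples to helpers. Two questions remain open. Unlimited reuse of helper samples may lower the exponent 5. A common smoothness bound on the individual losses, which would permit variance reduction, may also lower it.

## Appendix A: Convergence Analysis

Write $\|r\|_Q^2=\mathbb E_Qr^2$. For a probe at a fixed pair $(w,r)$, define
$$e=\nabla f(w)-\bar g-\mathbb E_Q[rg],\qquad \Sigma=\mathbb E_Q[gg^\top].$$
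Both depend on $\xi_0$. Also define
$$\mathcal E(w,r)=\mathbb E\|\Pi_qe\|^2,\qquad V(r)=\frac{\sigma^2}{n_P}+\frac{\sigma^2\|r\|_Q^2}{n_Q}.$$

Assumption 2 gives $\|g\|\le\sigma$ and $\operatorname{tr}\Sigma\le\sigma^2$. Given $\xi_0$, the pilots, $\hat g_P$ and $\hat g_Q$ are independent. The variances of the last two sum to at most $V(r)$, and $\hat e=\hat g_P-\hat g_Q$ has mean $e$.

### A.1 One Descent Step

**Lemma A.1.** $\|\nabla f(w)\|^2\le2L\,\big(f(w)-\mathbb Ef(w^+)\big)+\mathcal E(w,r)+V(r)$.

*Proof.* Smoothness with step size $1/L$ gives
$$f(w^+)\le f(w)-\tfrac1{2L}\|\nabla f(w)\|^2+\tfrac1{2L}\|\hat g-\nabla f(w)\|^2 .$$
Given $\xi_0$ and the pilots, $\hat g-\nabla f(w)$ has mean $-\Pi_qe$ and variance at most $V(r)$. ∎

### A.2 One Calibration Step

**Lemma A.2.** *With $\kappa=(q+1)/(24\sigma^2)$,*
$$\mathbb E\|r^+-r_\star\|_Q^2\le\|r-r_\star\|_Q^2-\kappa\big(\mathcal E(w,r)-V(r)-2\zeta^2\big).$$

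*Proof.* Condition on $\xi_0$ throughout. Put $H=\frac1q\sum_{j=1}^qj\,\mathbb E\Pi_j$. Since $\Pi_q\preceq\Pi_j\preceq\Pi_1$,
$$\tfrac{q+1}2\,\mathbb E\Pi_q\preceq H\preceq\tfrac{q+1}2I,\qquad H\Pi_1=H. \tag{3}$$
Let $\omega=\nabla f(w)-\mathbb E_Q[r_\star\nabla\ell(w;\xi)]$, so that $\|\omega\|\le\zeta$. Because $\mathbb E_Qr_\star=1$, we have $\mathbb E_Q[(r_\star-r)g]=\Pi_1(e-\omega)$. Therefore
$$\|r^+-r_\star\|_Q^2=\|r-r_\star\|_Q^2-2\langle v,\Pi_1(e-\omega)\rangle+v^\top\Sigma v. \tag{4}$$
Also, $\mathbb Ev=\gamma He$.

To bound the last term of (4), let $W=\sum_{i\le J}u_iu_i^\top$, so that $v=\gamma W\hat e$. Given the pilots and $J=j$, the Gaussian fourth-moment formula yields
$$\mathbb E[W\Sigma W]=j(j+1)\,\Pi_j\Sigma\Pi_j+j\operatorname{tr}(\Pi_j\Sigma)\,\Pi_j. \tag{5}$$

Draw one more pilot, for the analysis only, to define $\Pi_{q+1}$. The matrix $\Pi_j-\Pi_{j+1}$ projects onto the span of $\Pi_jg(\xi_j)$, a vector of norm at most $\sigma$. Hence
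$$\Pi_jg(\xi_j)g(\xi_j)^\top\Pi_j\preceq\sigma^2(\Pi_j-\Pi_{j+1}).$$
The pilot $\xi_j$ is independent of $\Pi_j$. Taking expectations and summing by parts gives
$$\sum_{j=1}^qj(j+1)\,\mathbb E[\Pi_j\Sigma\Pi_j]\preceq\sigma^2\sum_{j=1}^qj(j+1)\,\mathbb E[\Pi_j-\Pi_{j+1}]\preceq2\sigma^2\sum_{j=1}^qj\,\mathbb E\Pi_j .$$
Averaging (5) now shows that $\mathbb E[W\Sigma W]\preceq3\sigma^2H$. Since $W$ is independent of $\hat e$ and $3\gamma\sigma^2=\frac12$,
$$\mathbb E\,v^\top\Sigma v\le\tfrac\gamma2\Big(e^\top He+\tfrac{q+1}2V(r)\Big).$$

Insert this into (4) and use $2\omega^\top He\le e^\top He+\omega^\top H\omega$. The expected change in squared distance is at most
$$-\tfrac\gamma2\,e^\top He+\gamma\,\omega^\top H\omega+\tfrac{\gamma(q+1)}4V(r).$$
Apply (3), note that $\kappa=\gamma(q+1)/4$, and average over $\xi_0$. ∎

### A.3 Proofs of Theorem 4.1 and Proposition 5.3

*Proof of Theorem 4.1.* Let $\delta=\epsilon^2/8$. The choice of $M$ gives $R^2\le M\kappa\delta\le2R^2$.

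Let $r_m$ be the weight function in epoch $m=0,\dots,M-1$. Put $D_m=\mathbb E\|r_m-r_\star\|_Q^2$ and $V_m=\mathbb EV(r_m)$. Let $\mathcal E_m$ be the expected average of $\mathcal E(w,r_m)$ over the $E$ points of that epoch. The calibration point is uniform among these points and its probe is fresh, so Lemma A.2 gives
$$D_{m+1}\le D_m-\kappa(\mathcal E_m-V_m-2\delta),\qquad D_0\le R^2. \tag{6}$$

We claim that $V_m\le2\delta$ for all $m$. If this holds for all earlier epochs, then (6) gives $D_m\le R^2+4M\kappa\delta\le9R^2$. Minkowski's inequality gives $\mathbb E\|r_m\|_Q^2\le16R^2$. The batch sizes then give $V_m\le2\delta$, which completes the induction.

Summing (6) gives
$$\frac1M\sum_m\mathcal E_m\le\frac{R^2}{M\kappa}+4\delta\le5\delta .$$
Summing Lemma A.1 over all $ME\ge16T$ descent steps gives
$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{2L\Delta}{ME}+5\delta+2\delta\le8\delta=\epsilon^2.$$

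It remains to count queries. There are $M(E+1)\le16T+2M=O(T')$ probes, each taking $O(1)$ rounds. A probe uses $q+n_Q=O(b_Q)$ backward passes and at most $n_QM=O(b_Q^2/q)$ further helper queries for weight replay. A descent step uses at most $(d_0+q-1)n_P$ population queries. All calibrations together use at most $Mqn_P=O(b_Pb_Q)$. ∎

*Proof of Proposition 5.3.* Take $q=1$ and store $r$ as a table indexed by labels. In a calibration, draw one fresh helper sample $\xi^{(y)}$ for each label $y$ of positive $Q$-probability, and add $\langle v,g(\xi^{(y)})\rangle$ to $r(y)$.

Since $r-r_\star$ depends only on the label, (4) holds in expectation over these samples. The rest of the analysis is unchanged. Weight replay is no longer needed, and the new samples cost $KM=O(Kb_Q)$ queries. ∎

### A.4 Finite Differences

Suppose the sample losses are $L_s$-smooth for some finite $L_s$. A finite difference over distance $\mu$ then gives the derivative along $u$ with error at most $\mu L_s\|u\|/2$. This changes $\hat g$ by $O(\mu)$, and it changes $r^+$ by $O(\mu)(1+\|r\|_Q)$ in root mean square. Here the constants may depend on all problem parameters.

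Lemmas A.1 and A.2 therefore hold with an added term $O(\mu)(1+\|r\|_Q^2)$. The number of steps is fixed, so the final bound becomes $\epsilon^2+O(\mu)$. Thus the dimension affects only the choice of $\mu$.

## Appendix B: Proof of the Trade-off

Below, $C$ denotes a universal constant that may change from line to line.

For part (b) of Theorem 5.1, note that Algorithm 1 uses at most $C'b_P(b_Q+(q-1)T)$ population queries, with $C'$ universal. Take
$$q=\min\{\lfloor b_Q\rfloor,\;1+\lfloor\bar q/(2C')\rfloor\}.$$
If $N_P\ge2C'b_Pb_Q$, this choice respects the budget and gives $b_Q/q=O(T)$. Since also $b_Q/q=O(1+b_Q/(\bar q+1))$, part (b) follows from Theorem 4.1. We now prove (c) and then (a).

### B.1 The Hard Instance

Let $\alpha=1/100$. Fix smooth monotone functions $\psi,\phi:\mathbb R\to[0,1]$ such that

- $\psi=0$ on $(-\infty,2\alpha]$ and $\psi=1$ on $[4\alpha,\infty)$;
- $\phi=1$ on $(-\infty,\alpha]$ and $\phi=0$ on $[2\alpha,\infty)$.

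The variable $x=(x_1,\dots,x_S)$ has $S$ blocks in $\mathbb R^k$. The instance is indexed by $\theta=(\theta_1,\dots,\theta_S)$, which we call *regular* if $\frac12\le\|\theta_s\|\le2$ for all $s$. Put $\rho(u)=u/\sqrt{1+\|u\|^2}$, $a_0=1$ and $a_s=\langle\theta_s,\rho(x_s)\rangle$. Define
$$F(x)=\tfrac12\|x\|^2-\sum_{s=1}^S\psi(a_{s-1})(2+a_s),\qquad h_s(x)=\psi(a_{s-1})\prod_{j=s}^S\phi(a_j).$$

A sample is $\xi=(y,z_1,\dots,z_S)$. The $z_s\sim\mathcal N(0,I_k)$ are independent of each other and of the hidden label $y$. Under $P$, $y=1$. Under $Q$, $y$ is uniform on $\{\pm\lambda\}$, where $\lambda=(R^2-1)^{-1/2}\le1$. Let $\bar z_s=z_s\mathbf 1\{\|z_s\|\le2\sqrt k\}$. For a noise level $\nu>0$, set
$$Y_s=y\theta_s+\nu\bar z_s,\qquad \ell(x;\xi)=F(x)-\sum_{s=1}^Sh_s(x)\,\langle Y_s-\theta_s,\rho(x_s)\rangle .$$

**Lemma B.1.** *There is a universal $C_1\ge4$ such that the following hold for every regular $\theta$.*

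1. *$F$ is $C_1$-smooth and $F(0)-\inf F\le4S$.*
2. *If $a_S(x)<4\alpha$, then $\|\nabla F(x)\|\ge1/20$.*
3. *Any two sample gradients at the same point differ by at most $C_1(1+\nu\sqrt k)$.*
4. *$\mathbb E_P\ell=F$, and Assumption 3 holds with $\zeta=0$. If $R^2=2$, then $dP/dQ\le2$.*

*Proof.* (1) Each term $\psi(a_{s-1})(2+a_s)$ lies in $[0,4]$, has a bounded Hessian, and involves only two consecutive blocks.

(2) Let $t$ be the first index with $a_t<4\alpha$. Write $u=x_t$ and $\tau=\sqrt{1+\|u\|^2}$. Then
$$G:=\nabla_{x_t}F=u-\Lambda\,D\rho(u)\theta_t=\Big(1+\frac{\Lambda a_t}{\tau^2}\Big)u-\frac\Lambda\tau\theta_t ,$$
where $\Lambda=1+\psi'(a_t)(2+a_{t+1})\ge1$, or $\Lambda=1$ if $t=S$. Suppose that $\|G\|<1/20$.

If $\|u\|\le1$, then $D\rho(u)\succeq2^{-3/2}I$. Hence $\langle\theta_t,u\rangle\ge\|\theta_t\|(2^{-3/2}\|\theta_t\|-\frac1{20})>0.06$, and $a_t>0.06/\sqrt2>4\alpha$.

If $\|u\|>1$, then $\langle u,G\rangle=\|u\|^2-\Lambda a_t/\tau^2<\|u\|/20$ forces $a_t>0$. By the last expression for $G$, the component of $u$ orthogonal to $\theta_t$ then has norm below $1/20$. Hence $a_t\ge\frac12\cdot0.99\,\|u\|/\tau>4\alpha$.

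Both cases contradict the choice of $t$.

(3) If $h_s(x)>0$, then $a_{s-1}>2\alpha$ and $a_j<2\alpha$ for all $j\ge s$. This holds for at most one $s$. For every other $s$, the function $h_s\ge0$ vanishes at $x$, and so does its gradient.

The function $1-\phi$ is nonnegative with bounded second derivative, so $\phi'^2\le C(1-\phi)$. Distinct blocks are orthogonal, so
$$\|\nabla h_s\|^2\le C+C\sum_{j\ge s}(1-\phi(a_j))\prod_{i\ge s,\,i\ne j}\phi(a_i)\le2C.$$
Indeed, the sum is the probability that exactly one of several independent events occurs. Thus $\|\nabla\ell-\nabla F\|\le C\max_s\|Y_s-\theta_s\|\le C(4+2\nu\sqrt k)$.

(4) The loss is affine in $(y,\bar z)$ and equals $F$ at $(1,0)$. Take $r_\star=1+y/\lambda^2$. Then $\mathbb E_Qr_\star=\mathbb E_Q[r_\star y]=1$, $\mathbb E_Q[r_\star\bar z]=0$ and $\mathbb E_Qr_\star^2=R^2$. For $\lambda=1$, $r_\star$ equals $dP/dQ$. ∎

**Scaling.** Let $A=40\epsilon$ and $c_1=(80C_1)^{-2}$. Choose
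$$S=\lfloor c_1T\rfloor,\qquad k\nu^2=c_1b_P, \tag{7}$$
and use the loss $\frac{C_1A^2}{L}\,\ell\big(\frac{Lw}{C_1A};\xi\big)$, whose gradient is $A\nabla\ell$. If $\min(T,b_P)\ge2/c_1$, it satisfies Assumptions 1–3 for every regular $\theta$. Moreover, $\|\nabla F\|\ge1/20$ becomes $\|\nabla f\|\ge2\epsilon$.

Draw the $\theta_s$ independently from $\mathcal N(0,I_k/k)$. It suffices to show that the algorithm's output $\hat x$ satisfies
$$\Pr\big(\theta\text{ is regular and }\|\nabla F(\hat x)\|\ge1/20\big)\ge\tfrac12. \tag{8}$$
Indeed, some regular $\theta$ then has $\mathbb E\|\nabla f(\hat w)\|^2\ge2\epsilon^2$.

### B.2 Decomposition into Stages

Consider the open set $U_t=\{x:a_s(x)<\alpha\text{ for all }s\ge t\}$. There, $h_t=\psi(a_{t-1})$ and all later terms vanish. The two terms in $a_t$ cancel, leaving
$$\ell(x;\xi)=K_t(x)-\sum_{s\le t}h^t_s(x)\langle Y_s,\rho(x_s)\rangle, \tag{9}$$
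where
$$h^t_s=\psi(a_{s-1})\prod_{s\le j<t}\phi(a_j),\qquad K_t=\tfrac12\|x\|^2-2\psi(a_{t-1})-\sum_{s<t}\big[\psi(a_{s-1})(2+a_s)-h^t_sa_s\big].$$

The functions $K_t$ and $h_s^t$ depend on $\theta$ only through $\theta_{<t}$. As before, at any $x$ at most one $h^t_s$ has a nonzero value or gradient. Given $\theta_{<t}$, a helper query to (9) can therefore be answered from a single block $Y_s$ with $s\le t$. A population query can be answered from two linear functionals of a single such block.

Define an *ideal run* of the algorithm as follows. It uses the untruncated noise $z_s$ and keeps a stage counter $t$, initially 1. When the algorithm submits a point $x$, as a query or as its output, increase $t$ for as long as $t\le S$ and $a_t(x)\ge\alpha$. If $t$ reaches $S+1$, stop. Otherwise answer using the right-hand side of (9).

Let $N=N_P+N_Q+1$. Consider the following three events.

- The vector $\theta$ is irregular. This has probability at most $2Se^{-k/4}$.
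- Some noise block is truncated. This has probability at most $NSe^{-k/2}$.
- Some submitted point leaves the counter at $t$ but has $a_s\ge\alpha$ for an $s>t$. The ideal run does not use $\theta_s$ before the counter reaches $s$, and $\|\rho\|\le1$. So this has probability at most $NSe^{-\alpha^2k/2}$.

Outside these events, each point that leaves the counter at $t\le S$ lies in $U_t$. The ideal and true runs then agree until the counter reaches $S+1$. If it never does, the output has $a_S<\alpha$, and Lemma B.1(2) applies.

### B.3 The Information Gained in One Stage

The next lemma uses a known route from Fisher information to mutual information (see Aras et al., 2019).

**Lemma B.2.** *Let $\vartheta\sim\mathcal N(0,I_k/k)$, and let $X$ have a likelihood $p(X\mid\vartheta)$ that is positive and smooth in $\vartheta$. Put $\mathcal J=\mathbb E\|\nabla_\vartheta\log p(X\mid\vartheta)\|^2$. Suppose that $v_1,\dots,v_N$ lie in the unit ball and are computed from $X$, and that $\log N\le\alpha^2k/4$. Then*
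$$\Pr\big(\max_i\langle\vartheta,v_i\rangle\ge\alpha\big)\le\frac{2\mathcal J}{\alpha^2k^2}+\frac3{\alpha^2k}.$$

*Proof.* The Gaussian log-Sobolev inequality (Gross, 1975) states that a law $\pi$ with smooth density $\varphi$ relative to $\mathcal N(0,I_k/k)$ satisfies $\mathbb E_\pi\log\varphi\le\frac1{2k}\mathbb E_\pi\|\nabla\log\varphi\|^2$. Applying it to the posterior and averaging gives $I(\vartheta;X)\le\mathcal J/(2k)$.

If $\vartheta$ and $X$ were independent, the event would have probability at most $Ne^{-\alpha^2k/2}\le e^{-\alpha^2k/4}$. By data processing for relative entropy, its true probability is at most $(I(\vartheta;X)+\log2)/(\alpha^2k/4)$. ∎

Call stage $t$ *cheap* if the counter passes $t$ after at most $m_P$ population queries and at most $m_Q$ helper queries have been answered in that stage. Let $\beta=\lambda/\nu$.

**Lemma B.3.** *If $\log N\le\alpha^2k/4$, then for each $t$,*
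$$\Pr(\theta\text{ is regular and stage }t\text{ is cheap})\le C\left[\frac{m_P}{k^2\nu^2}+\frac{\beta^2B}k+\frac{\min(\beta^2,\beta^4)\,m_Q}k+\frac1k\right].$$

*Proof.* Condition on the following data:

- the algorithm's random seed and $\theta_{<t}$;
- the blocks $z_{<t}$ of all population samples;
- the label and the blocks $z_{<t}$ of every helper sample drawn before stage $t$.

These data determine the run up to the start of stage $t$. They leave the laws of $\theta_t$, of all blocks $z_t$, and of the undrawn helper samples unchanged. We may assume that stage $t$ starts and that $\|\theta_s\|\le2$ for $s<t$.

Continue the run with the counter frozen at $t$, until it ends or the next answer would exceed $m_P$ or $m_Q$. If stage $t$ is cheap, some point submitted in this frozen run has $a_t\ge\alpha$. Let $X$ record the blocks and linear functionals used to answer the queries. We will bound $\mathcal J$ for $\vartheta=\theta_t$ and apply Lemma B.2.

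Each choice of observation is determined by the earlier observations. The score $\nabla_{\theta_t}\log p(X\mid\theta_t)$ is therefore a sum of martingale differences, one per observation, and $\mathcal J$ is the sum of their second moments.

*Population samples.* Orthonormalize the functionals applied to $Y_t$ within each sample. Each new observation then has conditional law $\mathcal N(\langle v,\theta_t\rangle,\nu^2)$ for a unit vector $v$. The total contribution is at most $2m_P/\nu^2$.

*Helper samples with known labels.* Write $Z_s=Y_s/\nu=(y/\lambda)\beta\theta_s+z_s$. If $y$ is known, observing $Z_t$ contributes $k\beta^2$, and the other blocks contribute nothing. Samples retained from earlier stages thus contribute at most $k\beta^2B$.

If $\beta>1$, also condition on all helper labels. The remaining helper samples then contribute at most $k\beta^2m_Q$, and the lemma follows. From now on assume $\beta\le1$.

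*New helper samples.* Fix $\theta_t$. If the blocks in a set $O$ have been observed for one sample, their likelihood relative to standard Gaussians is
$$\cosh\Big(\beta\sum_{s\in O}\langle\theta_s,Z_s\rangle\Big)\prod_{s\in O}e^{-\beta^2\|\theta_s\|^2/2}.$$
Let $\bar y=\tanh\big(\beta\sum_{s\in O}\langle\theta_s,Z_s\rangle\big)$. This is the posterior mean of $y/\lambda$, so it is a martingale that starts at zero. The score of the sample is
$$\mathbf 1\{t\in O\}\,\big(\beta\bar yZ_t-\beta^2\theta_t\big).$$
Observing a new block $s$ changes $\bar y$ to a value $\bar y^+$ with $|\bar y^+-\bar y|\le\beta|\langle\theta_s,Z_s\rangle|$. For $s<t$, this gives
$$\mathbb E\big[(\bar y^+-\bar y)^2\mid\text{past}\big]\le\beta^2\big(\|\theta_s\|^2+\beta^2\|\theta_s\|^4\big)\le20\beta^2. \tag{10}$$
The score changes in two situations.

(i) *A block $s<t$ is observed after block $t$.* The increment is $\beta(\bar y^+-\bar y)Z_t$. By (10), its conditional second moment is at most $20\beta^4\|Z_t\|^2$. Since $\mathbb Ee^{\|z_t\|^2/4}=2^{k/2}$, the expected maximum of $\|z_t\|^2$ over $N$ samples is at most $4\log N+2k\le6k$. These increments contribute at most $20\beta^4m_Q(2\|\theta_t\|^2+12k)$ in total.

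(ii) *Block $t$ is observed.* The increment is $\beta\bar y^+Z_t$ minus its conditional mean. Its conditional second moment is therefore at most
$$2\beta^2\bar y^2\,\mathbb E\|Z_t\|^2+2\beta^4\,\mathbb E\big[\langle\theta_t,Z_t\rangle^2\|Z_t\|^2\big]\le C(1+\|\theta_t\|^6)\,k\beta^2(\bar y^2+\beta^2).$$
Stop each sample's martingale $\bar y$ just before its block $t$ is observed. By (10), the expected sum of the squared stopped values is at most $20\beta^2m_Q$. There are at most $m_Q$ increments of this kind, so they contribute at most $C(1+\|\theta_t\|^6)k\beta^4m_Q$.

Averaging over $\theta_t$ gives
$$\mathcal J\le2m_P/\nu^2+k\beta^2B+Ck\beta^4m_Q,$$
and Lemma B.2 completes the proof. ∎

### B.4 Proof of Theorem 5.1(c)

Take $m_P=4N_P/S$, $m_Q=4N_Q/S$ and
$$k=\big\lceil C_2\big(\bar q+\log(Tb_Q)\big)\big\rceil .$$
Suppose that $N_Q$ is below the bound in (c), with $c\le1$. Then $\log(NS)\le C(\bar q+\log(Tb_Q))$. For a large universal $C_2$, Lemma B.3 applies, and the three events of Section B.2 have total probability at most $1/4$.

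By (7) and $\lambda^2\le2/R^2$, we have $\beta^2\le2k/(c_1b_Q)$. The bound of Lemma B.3 is therefore at most
$$C\left[\frac{\bar q+1}k+\frac B{b_Q}+\frac{N_Q}{Tb_Q(1+b_Q/k)}\right].$$
Choosing $C_2$ large and then $c$ small makes this at most $1/8$.

At most $S/4$ stages use more than $m_P$ population queries, and at most $S/4$ use more than $m_Q$ helper queries. If the counter reaches $S+1$, at least $S/2$ stages are thus cheap. By Markov's inequality, the probability that this happens and $\theta$ is regular is at most $1/4$. Together with Section B.2, this proves (8). ∎

### B.5 Proof of Theorem 5.1(a)

Use a single block, with $k=\lfloor c_1b_Q/16\rfloor$ and $k\nu^2=c_1b_P$, and the loss
$$\ell(x;\xi)=\tfrac12\|x\|^2-\langle y\theta+\nu\bar z,x\rangle .$$
Let $y=1$ under $P$ and $y=0$ under $Q$. The objective $F=\mathbb E_P\ell$ has gradient $x-\theta$. For regular $\theta$, the earlier scaling gives Assumptions 1 and 2.

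By symmetry, $\mathbb E[\bar z\bar z^\top]=\eta_kI$, and $\eta_k\ge\frac12$ for large $k$. Take $r_\star=1+\langle\theta,\bar z\rangle/(\eta_k\nu)$. Then $\mathbb E_Qr_\star=1$ and $\mathbb E_Q[r_\star\nabla\ell]=x-\theta$. Also,
$$\mathbb E_Qr_\star^2\le1+8/\nu^2\le1+R^2/2\le R^2 .$$
So Assumption 3 holds with $\zeta=0$.

Helper answers do not depend on $\theta$, so the algorithm could simulate any number of them itself. Removing the truncation from the population samples changes the run with probability at most $N_Pe^{-k/2}$. This is small because $N_P=O(k^2)$ and $k$ is large.

As in Lemma B.3, the population answers have $\mathcal J\le2N_P/\nu^2$. Hence $\mathcal J/k^2\le CN_P/(b_Pb_Q)$. For regular $\theta$, the inequality $\|\hat x-\theta\|<1/20$ implies $\langle\theta,\rho(\hat x)\rangle\ge\alpha$. Lemma B.2, applied to the single vector $\rho(\hat x)$, now gives (8) when $c$ is small and $b_P$ is large. ∎

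**Remark.** The lower bounds persist if the helpers must form a share $p\le\frac12$ of the population, so that $P=pQ+(1-p)P'$. Give $P'$ the label $y=1/(1-p)$, and condition on the labels of population samples. Then $\mathbb E_Py=1$ and $|y|\le2$, so only the constants change.
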